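\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}

\title{Instance-Optimal Generalization Bounds for Robust Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Mannor proved that if a learning algorithm is $\epsilon$-robust on a partition into $K$ cells, then its risk is within $\epsilon+O(\sqrt{K/n})$ of its training error. We reweight the training error, withholding no data, and obtain $\epsilon+O(K/n+K^{1/4}/\sqrt n)$ at all but a small fraction of sample sizes. This follows from an empirical bound in which $K$ does not appear. For cell probabilities $p_1\ge p_2\ge\cdots$, its remainder has the order of the missing mass plus $(\sum_k\sqrt k\,p_k/n)^{1/2}$, with the sum over cells of probability at least about $1/n$. Up to constants and an additive $n^{-1/2}$, no estimate of the risk does better in a neighborhood of any such distribution. The exceptional sample sizes are unavoidable: at a prescribed sample size the known rates are optimal, even among bounds designed for the particular algorithm.
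\end{abstract}

\section{Introduction}

A generalization bound states how much a training sample reveals about the risk of the hypothesis learned from it. Xu and Mannor \cite{XM} derived such bounds from \emph{robustness}. The sample space is divided into $K$ cells, and the loss at a test point may differ by at most $\epsilon(\s)$ from the loss at a training point in the same cell. For losses in $[0,M]$ and $n$ i.i.d.\ samples $\s$, their main theorem says that with probability at least $1-\delta$ the risk $\hat l$ and the training error $l_{\rm emp}$ satisfy
\begin{equation}\label{eq:XM}
|\hat l(\A_\s)-l_{\rm emp}(\A_\s)|\le\epsilon(\s)+M\sqrt{\frac{2K\ln2+2\ln(1/\delta)}{n}} .
\end{equation}

Later work made the last term, which we call the remainder, depend on the data. Kawaguchi et al.\ \cite{KDLH} replaced $K$ by the number of occupied cells times $\ln(2K/\delta)$, and $M$ by quantities specific to the learned hypothesis. Than et al.\ \cite{TPV} kept that remainder and replaced $\epsilon(\s)$ by an average over cells. The total variation bound of Cohen et al.\ \cite{CKW} gives the remainder $M(\Phi+3\sqrt{\ln(2/\delta)/2n})$, where $\Phi=\sum_k\sqrt{\hat p_k/n}$ and $\hat p_k$ are the cell frequencies. In the worst case all these remainders have order at least $\sqrt{K/n}$, because they pay for learning the whole vector of cell probabilities.

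A separate line of work allows any function of the training sample to serve as the estimate of the risk. Gastpar et al.\ \cite{GNSW} formulated tight generalization bounds in this way and exhibited algorithms that have none; see also \cite{FKRTT}. Closest to the present paper is the work of Feldman, Kale, Majid and Talwar \cite{FKMT}. They combine online mirror descent, averaging over the sample size, and sample amplification to estimate the risk of an arbitrary algorithm on a finite domain, and they prove upper and lower bounds in terms of the size of that domain. We also use online prediction and averaging over the sample size. We claim neither that idea nor priority for finite-domain rates stated in terms of the domain size alone.

A robust algorithm, however, may see far more of each sample than its cell, and its loss on empty cells is unrestricted. Moreover, the number of cells can greatly overstate the difficulty of the distribution at hand. We determine the best remainder for robust algorithms, distribution by distribution. Our contributions are as follows.
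\begin{enumerate}
\item We define a reweighted training error and prove an empirical bound for it that involves neither $K$ nor the size of the sample space (Theorem~\ref{thm:main}). In the worst case the remainder has order $K/n+K^{1/4}/\sqrt n$.
\item We show that, apart from the missing mass, the remainder is governed by $(\sum_k\sqrt k\,p_k/n)^{1/2}$ in place of $\sum_k\sqrt{p_k/n}$ (Corollary~\ref{cor:instance}). If robustness also holds on empty cells, the missing mass term can be reduced (Theorem~\ref{thm:uniform}).
\item We prove a matching lower bound near every vector of cell probabilities, valid for all estimates of the risk (Theorem~\ref{thm:lower}).
\item We prove that at a single prescribed sample size the order $\sum_k\sqrt{p_k/n}$ cannot be improved (Theorem~\ref{thm:fixed}). Thus sample amplification has no counterpart for general robust algorithms.
\end{enumerate}

Our bound differs in form from \eqref{eq:XM} in two ways. It is centered at a reweighted training error, and it holds for most sample sizes in a range over which the partition is fixed. Example~\ref{ex:gap} and Theorem~\ref{thm:fixed} show that a better order requires both changes. Since \eqref{eq:XM} remains valid, the two confidence intervals can be intersected.

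Section~\ref{sec:def} defines the reweighting, and Section~\ref{sec:bounds} proves the main bound. Section~\ref{sec:uniform} treats robustness on empty cells, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:lower} presents the lower bounds.

\subsection{Preliminaries}

The samples $s_1,s_2,\dots$ are drawn i.i.d.\ from a distribution $\mu$ on $\Z$, and $\s(n)=(s_1,\dots,s_n)$. An algorithm maps $\s(n)$ to a hypothesis $\A_{\s(n)}$ with loss $l(\A_{\s(n)},z)\in[0,M]$. Its risk is $\hat l_n=\E_{z\sim\mu}l(\A_{\s(n)},z)$. All maps are assumed measurable. We fix an integer $m\ge2$ and consider the sample sizes
\[W=\{2m,2m+1,\dots,4m-1\}.\]

\begin{definition}[\cite{XM}]\label{def:robust}
The algorithm $\A$ is $(K,\epsilon(\cdot))$-\emph{robust} if there is a partition of $\Z$ into cells $C_1,\dots,C_K$ such that $|l(\A_\s,s)-l(\A_\s,z)|\le\epsilon(\s)$ for every training set $\s$, every $s\in\s$, and every $z$ in the cell of $s$.
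\end{definition}

We use one partition for all $n\in W$ and write $\epsilon_n=\epsilon(\s(n))$. For a probability vector $p$ with $p_1\ge\dots\ge p_K$, put
\[
u_n(p)=\sum_kp_k(1-p_k)^n,\qquad
\Lambda_n(p)=\sum_{k:\,p_k\ge1/n}\sqrt{\frac{p_k}{n}},\qquad
\Gamma_n(p)=\sum_{k:\,p_k\ge1/n}\sqrt k\,p_k .
\]
When $p$ lists the cell probabilities, $u_n(p)$ is the expected \emph{missing mass}, that is, the expected mass of the cells containing none of the first $n$ samples. By \cite[Theorem 2.3]{CKW}, $\E\Phi=O(u_n(p)+\Lambda_n(p))$.

\section{Reweighting the Training Error}\label{sec:def}

We begin with an example showing that the training error itself admits no better remainder than the known ones.

\begin{example}\label{ex:gap}
Let $\Z=\{1,\dots,K\}$ and $\mu=p$. Let the learned hypothesis have loss $1$ at the points whose frequency is below $p_k$, and loss $0$ elsewhere. This algorithm is $(K,0)$-robust. Its risk exceeds its training error by the total variation distance between $p$ and the empirical distribution. For every $n\ge2$, the mean of this distance is at least $\Lambda_n(p)/8-1/(4\sqrt n)$; see \cite{BK} and \cite[Eq.~(1)]{CKW}.
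\end{example}

The training error weights each cell by its frequency, and the algorithm in the example exploits the errors in those frequencies. The next sample gives an unbiased measurement of this effect, which we use to adjust the weights.

Let $T\le m$ be the number of cells visited by $\s(m)$. Number these cells $1,\dots,T$ in order of first appearance. Let $r(z)$ be the number of the cell containing $z$, with $r(z)=0$ if that cell is unnumbered. For $n\in W$ and $k\le T$, let $Ma_n(k)$ be the average loss of $\A_{\s(n)}$ over the points of $\s(n)$ in cell number $k$. Thus $a_n(k)\in[0,1]$.

\begin{definition}\label{def:est}
For $1\le k\le T$, set $q_{2m}(k)=\frac1m\sum_{i=m+1}^{2m}\one(r(s_i)=k)$, and for $n\in W$ set
\begin{equation}\label{eq:update}
q_{n+1}(k)=q_n(k)+\frac{a_n(k)}{2m\sqrt k}\sum_{j=k}^Ta_n(j)\big[\one(r(s_{n+1})=j)-q_n(j)\big].
\end{equation}
The \emph{reweighted training error} is $\tilde l_n=M\sum_{k=1}^Tq_n(k)a_n(k)$.
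\end{definition}

The quantity $\tilde l_n$ depends only on $\s(n)$, and the hypothesis it assesses is trained on all of $\s(n)$. The weights need not form a probability vector. Rule \eqref{eq:update} is a modification of the least mean squares rule \cite{WH}: cell $k$ sees only the residual of the cells numbered $k$ or higher, and its step size is proportional to $k^{-1/2}$. This shields the many rare cells from the noise of the few frequent ones.

\section{Generalization of Robust Algorithms}\label{sec:bounds}

In this section we first prove a bound that can be computed from the sample. We then evaluate it in the worst case and at a given distribution.

\subsection{An empirical bound}

Define
\[
\hat u=\frac1m\sum_{i=m+1}^{2m}\one(r(s_i)=0),\qquad
\hat\Gamma=\frac1m\sum_{i=m+1}^{2m}\sqrt{r(s_i)}\ \le\sqrt T .
\]

\begin{theorem}\label{thm:main}
Let $\A$ be $(K,\epsilon(\cdot))$-robust and $\delta\in(0,1)$. Put $L=\ln(4/\delta)$ and
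\[R=8\sqrt{\frac{\hat\Gamma L}{m}}+\frac{17\,T^{1/4}L}{m}.\]
With probability at least $1-\delta$, for every $\eta\in(0,1)$, all but at most a fraction $\eta$ of the sizes $n\in W$ satisfy
\begin{equation}\label{eq:main}
|\hat l_n-\tilde l_n|\le\epsilon_n+M\left(\hat u+\sqrt{\frac{L}{2m}}+\frac{R}{\sqrt\eta}\right).
\end{equation}
\end{theorem}

In particular, if $n$ is uniform on $W$ and independent of the data, then \eqref{eq:main} holds with probability at least $1-\delta-\eta$. The proof uses the following step from the method of Pinelis \cite{Pin}.

\begin{lemma}\label{lem:cosh}
Let $y$ be a vector in a Euclidean space, $\lambda>0$, and $\xi$ a centered random vector with $\lambda\|\xi\|\le1$. Then
$\E\cosh(\lambda\|y+\xi\|)\le(1+\lambda^2\E\|\xi\|^2)\cosh(\lambda\|y\|)$.
\end{lemma}
\begin{proof}
By scaling, take $\lambda=1$. The function $x\mapsto\cosh\|x\|$ is smooth, and its Hessian has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|\le\cosh\|x\|$. Also $\cosh\|y+t\xi\|\le e^t\cosh\|y\|$ for $t\in[0,1]$. In Taylor's formula at $y$, the linear term has mean zero. The remainder is at most $\|\xi\|^2\cosh\|y\|\int_0^1(1-t)e^t\,dt$, and the integral equals $e-2<1$.
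\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $\s(m)$. Let $\boldsymbol\mu=(\mu_1,\dots,\mu_T)$ list the probabilities of the numbered cells, and put
\[u=1-\sum_k\mu_k,\qquad G=\sum_k\sqrt k\,\mu_k,\qquad d_n=\boldsymbol\mu-q_n,\qquad \Delta_n=\sum_ka_n(k)d_n(k).\]
By robustness, the loss at any point of cell number $k$ is within $\epsilon_n$ of $Ma_n(k)$. Hence
\begin{equation}\label{eq:decomp}
|\hat l_n-\tilde l_n|\le\epsilon_n+Mu+M|\Delta_n|.
\end{equation}
We bound $\sum_{n\in W}\Delta_n^2$ in three steps.

\medskip\noindent\textbf{Step 1: the mean update.}
Give $\mathbb R^T$ the inner product $\langle d,d'\rangle=2m\sum_k\sqrt k\,d(k)d'(k)$, and define
\[(B_nd)(k)=\frac{a_n(k)}{2m\sqrt k}\sum_{j\ge k}a_n(j)d(j).\]
Let $\mathbf e_1,\dots,\mathbf e_T$ be the coordinate vectors, and let $\mathbf e_0=0$. Then \eqref{eq:update} reads
\[d_{n+1}=d_n-B_nd_n+\xi_n,\qquad \xi_n=B_n(\boldsymbol\mu-\mathbf e_{r(s_{n+1})}).\]
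The operator $B_n$ is determined by $\s(n)$, so $\xi_n$ is centered given $\s(n)$. The identity $2\sum_{k\le j}x_kx_j=(\sum_k x_k)^2+\sum_k x_k^2$ gives $2\langle d_n,B_nd_n\rangle\ge\Delta_n^2$. Using $\sum_{k\le T}k^{-1/2}\le2\sqrt T$ twice, together with the Cauchy--Schwarz inequality and $T\le m$, we get
\[
\|B_nd\|^2\le\frac{\sqrt T}{m}\Big(\sum_j|d(j)|\Big)^2\le\frac{T}{m^2}\|d\|^2\le\frac{\|d\|^2}{m}.
\]
Therefore
\begin{equation}\label{eq:contract}
\|d_n-B_nd_n\|^2+\Delta_n^2\le(1+1/m)\|d_n\|^2 .
\end{equation}

\noindent\textbf{Step 2: the noise.}
We have $\|B_n\mathbf e_r\|^2\le\frac1{2m}\sum_{k\le r}k^{-1/2}\le\sqrt r/m$. So the conditional mean of $\|\xi_n\|^2$ is at most $G/m$ for $n\in W$.

For $m\le n<2m$, define $\xi_n=(\boldsymbol\mu-\mathbf e_{r(s_{n+1})})/m$ and $d_{n+1}=d_n+\xi_n$, starting from $d_m=0$. This agrees with the earlier definition of $d_{2m}$. Since $\|\mathbf e_r/m\|^2=2\sqrt r/m$, these increments have conditional second moment at most $2G/m$. The $3m$ second moment bounds add up to $4G$, and in all cases
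\[\|\xi_n\|\le b:=2\sqrt2\,T^{1/4}/\sqrt m .\]

Let $Y_n=(\|d_n\|^2+\sum_{2m\le i<n}\Delta_i^2)^{1/2}$. In the orthogonal sum $\mathbb R^T\oplus\mathbb R$ we can write $Y_{n+1}=\|y_n+(\xi_n,0)\|$ with $y_n$ determined by $\s(n)$. For $n<2m$ we take $y_n=(d_n,0)$, so $\|y_n\|=Y_n$. For $n\in W$ we take
\[y_n=\Big(d_n-B_nd_n,\ \big(\textstyle\sum_{2m\le i\le n}\Delta_i^2\big)^{1/2}\Big),\]
and \eqref{eq:contract} gives $\|y_n\|\le\sqrt{1+1/m}\;Y_n$.

Let $\lambda=\min\{\sqrt{L/(4G)},1/b\}$. Set $\lambda_n=\lambda$ for $n\le2m$, and $\lambda_{n+1}=\lambda_n/\sqrt{1+1/m}$ for $n\in W$. Then $\lambda_{n+1}\|y_n\|\le\lambda_nY_n$ and $\lambda_{4m}\ge\lambda/e$. Applying Lemma~\ref{lem:cosh} conditionally at each step, starting from $Y_m=0$, yields
\[\E\cosh(\lambda Y_{4m}/e)\le\exp(4\lambda^2G).\]
By Markov's inequality, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:Y}
Y_{4m}\le e\,(4\lambda G+L/\lambda)\le e\,(4\sqrt{GL}+bL).
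\end{equation}

\noindent\textbf{Step 3: the empirical quantities.}
An average of $m$ independent copies of a nonnegative variable $X$ falls below $\E X-\sqrt{2L\,\E X^2/m}$ with probability at most $e^{-L}$. This is the Chernoff bound obtained from $e^{-x}\le1-x+x^2/2$ for $x\ge0$. For $X=\sqrt{r(z)}$ we have $\E X=G$ and $\E X^2\le\sqrt T\,G$. Solving the resulting quadratic inequality shows that, with probability at least $1-e^{-L}$,
\[\sqrt G\le\sqrt{\hat\Gamma}+T^{1/4}\sqrt{2L/m}.\]
Together with \eqref{eq:Y}, this gives
\begin{equation}\label{eq:rms}
\Big(\frac1{2m}\sum_{n\in W}\Delta_n^2\Big)^{1/2}\le2\sqrt2\,e\sqrt{\frac{\hat\Gamma L}{m}}+\frac{6e\,T^{1/4}L}{m}\le R .
\end{equation}
So $|\Delta_n|>R/\sqrt\eta$ for at most a fraction $\eta$ of $W$. Finally, Hoeffding's inequality gives $u\le\hat u+\sqrt{L/(2m)}$ with probability at least $1-e^{-L}$. The failure probabilities total $4e^{-L}=\delta$, and \eqref{eq:decomp} completes the proof.
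\end{proof}

\subsection{The size of the remainder}

The first corollary is the direct counterpart of \eqref{eq:XM}.

\begin{corollary}\label{cor:K}
If $L\le m$, then Theorem~\ref{thm:main} holds with \eqref{eq:main} replaced by
\[|\hat l_n-\tilde l_n|\le\epsilon_n+M\left(\frac{K\ln2+L}{m}+25K^{1/4}\sqrt{\frac{L}{\eta m}}\right).\]
\end{corollary}
\begin{proof}
Since $\hat\Gamma\le\sqrt T\le\sqrt K$, we have $R\le25K^{1/4}\sqrt{L/m}$. A union of cells of mass greater than $t$ is missed by $\s(m)$ with probability at most $e^{-mt}$. There are $2^K$ unions, so $u\le(K\ln2+L)/m$ with probability at least $1-e^{-L}$. Use this event in place of Hoeffding's inequality in Step 3.
\end{proof}

The second corollary identifies the feature of the distribution that matters.

\begin{corollary}\label{cor:instance}
Let $p$ list the cell probabilities in decreasing order. For fixed $\delta$ and $\eta$, the expression multiplying $M$ in \eqref{eq:main} has expectation
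\[O\Big(u_m(p)+\sqrt{\Gamma_m(p)/m}+1/\sqrt m\Big),\]
with a constant depending only on $\delta$ and $\eta$.
\end{corollary}
\begin{proof}
We have $\E\hat u=u_m(p)$ and $T^{1/4}/m\le m^{-1/2}$, so it remains to bound $\E\hat\Gamma$. Call a cell heavy if $p_k\ge1/m$. There are at most $m$ heavy cells. The other cells have total mass $v\le4u_m(p)$, because $(1-1/m)^m\ge1/4$.

Let $r_k$ be the number assigned to the cell of probability $p_k$, with $r_k=0$ if it is unnumbered. Then $\E\hat\Gamma=\sum_kp_k\E\sqrt{r_k}$. Cell $j$ appears before a heavy cell $k$ with probability $p_j/(p_j+p_k)$, as in the analysis of self-organizing lists \cite{Riv}. Hence $\E r_k\le k+P_k/p_k$, where $P_k=\sum_{j>k}p_j$, and
\[p_k\E\sqrt{r_k}\le\sqrt k\,p_k+\sqrt{p_kP_k}\le\frac32\sqrt k\,p_k+\frac{P_k}{2\sqrt k}.\]
Exchanging the order of summation shows that the last terms, summed over heavy $k$, total at most $\Gamma_m(p)+v\sqrt m$. The cells that are not heavy contribute at most $v\sqrt m$ to $\E\hat\Gamma$, since $r_k\le m$. Thus
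\[\E\hat\Gamma\le\tfrac52\Gamma_m(p)+2v\sqrt m\le\tfrac52\Gamma_m(p)+mv^2+1,\]
and Jensen's inequality finishes the proof.
\end{proof}

Since $kp_k\le1$, we have $\sqrt{\Gamma_m(p)/m}\le(\Lambda_m(p)\cdot m^{-1/2})^{1/2}$. So at every distribution the new term is at most the geometric mean of the old term and the parametric rate. The sum $\sum_k\sqrt k\,p_k$ is a guessing moment in the sense of Arikan \cite{Ari}. It is at most $(\sum_kp_k^{2/3})^{3/2}$, the quantity that governs identity testing \cite{VV}.

\section{Uniform Robustness}\label{sec:uniform}

The missing mass enters \eqref{eq:main} because Definition~\ref{def:robust} says nothing about empty cells. Many algorithms satisfy a stronger condition.

\begin{definition}
The algorithm $\A$ is \emph{uniformly $(K,\epsilon(\cdot))$-robust} if there is a partition into $K$ cells such that $|l(\A_\s,z)-l(\A_\s,z')|\le\epsilon(\s)$ for every $\s$ and all $z,z'$ in a common cell.
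\end{definition}

For such an algorithm we treat the unnumbered cells by the exponentiated gradient rule \cite{KW}. This is the finite-domain approach of online prediction averaged over sample sizes (cf.\ \cite{FKMT}), applied only to the part of the space not yet visited.

Assume $K\ge2$, and put $\bar u=\hat u+L/m$ and $\gamma=\sqrt{\ln K/(m\bar u)}$. For an unnumbered cell $C$, let $Ma_n(C)$ be the loss of $\A_{\s(n)}$ at a fixed point of $C$. Start from the uniform distribution $v_{2m}$ on the unnumbered cells, and write $g_n=\sum_Cv_n(C)a_n(C)$. Set $\zeta_n=a_n(C)-g_n$ if $s_{n+1}$ lies in an unnumbered cell $C$, and $\zeta_n=0$ otherwise. Define
\[v_{n+1}(C)\propto v_n(C)e^{\gamma\zeta_na_n(C)},\qquad \tilde l_n^+=\tilde l_n+M\hat u\,g_n .\]
If every cell is numbered, let $\tilde l_n^+=\tilde l_n$.

\begin{theorem}\label{thm:uniform}
Let $\A$ be uniformly $(K,\epsilon(\cdot))$-robust, and let $L$ and $R$ be as in Theorem~\ref{thm:main}. With probability at least $1-2\delta$, for every $\eta\in(0,1)$, all but at most a fraction $\eta$ of the sizes $n\in W$ satisfy
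\[|\hat l_n-\tilde l^+_n|\le\epsilon_n+\frac{M}{\sqrt\eta}\left(R+3\bar u^{3/4}\Big(\frac{\ln K}{m}\Big)^{1/4}+3\sqrt{\frac Lm}\right).\]
\end{theorem}
\begin{proof}
Condition on $\s(m)$ and keep the notation of the previous section. If $u=0$, then \eqref{eq:rms} suffices. Otherwise let $\nu(C)=\mu(C)/u$ on the unnumbered cells, and let $f_n=\sum_C\nu(C)a_n(C)-g_n$. Uniform robustness gives
\begin{equation}\label{eq:decomp2}
|\hat l_n-\tilde l_n^+|\le\epsilon_n+M\big(|\Delta_n|+u|f_n|+|u-\hat u|\big).
\end{equation}

Outside an event of probability $4e^{-L}$, three bounds hold. First, $|u-\hat u|\le\sqrt{L/(2m)}$ by Hoeffding's inequality. Second, $u\le2\bar u$ by the lower tail bound in Step 3 above. Third, by the Chernoff bound, at most $4mu+L\le9m\bar u$ of the samples $s_{n+1}$, $n\in W$, lie in unnumbered cells.

By Hoeffding's lemma,
\[\mathrm{KL}(\nu\|v_{n+1})-\mathrm{KL}(\nu\|v_n)\le-\gamma\zeta_nf_n+\gamma^2\zeta_n^2/8 .\]
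Summing over $W$ and using $\mathrm{KL}(\nu\|v_{2m})\le\ln K$, we obtain $\sum_n\zeta_nf_n\le\frac{17}8\sqrt{m\bar u\ln K}$.

Given $\s(n)$, the variable $\zeta_nf_n\in[-1,1]$ has mean $uf_n^2$ and second moment at most $uf_n^2$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, the conditional mean of $e^{-\zeta_nf_n/2}$ is at most $e^{-uf_n^2/4}$. By Markov's inequality, $u\sum_nf_n^2\le2\sum_n\zeta_nf_n+4L$ with probability at least $1-e^{-L}$. Consequently
\[\frac1{2m}\sum_{n\in W}u^2f_n^2\le\frac{17}4\bar u^{3/2}\sqrt{\frac{\ln K}{m}}+\frac{2L}m .\]
Combine this with \eqref{eq:rms}, which fails with probability at most $3e^{-L}$. By Minkowski's inequality, the root mean square over $W$ of the parenthesis in \eqref{eq:decomp2} is at most the parenthesis in the statement. The failure probabilities total $8e^{-L}=2\delta$.
\end{proof}

\section{Examples of the Bounds}\label{sec:examples}

In this section $M=1$, and $\delta$ and $\eta$ are fixed.

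\begin{example}[Large-margin classifiers]
A classifier with margin $\gamma$ at every training point is $(K,0)$-robust, where $K$ is twice the $\gamma/2$-covering number of the input space \cite{XM}. Inequality \eqref{eq:XM} locates its risk to within $\alpha$ once $n$ has order $K/\alpha^2$. Corollary~\ref{cor:K} does so at most sample sizes once $n$ has order $K/\alpha+\sqrt K/\alpha^2$. The training error need not be small.
\end{example}

\begin{example}[Many rare cells]
Let $\epsilon=0$. Suppose that $k$ cells have probability $k^{-3/2}$ each, that two more cells share the remaining mass equally, and that $m=k^2$. With high probability every cell is occupied. The remainder in \eqref{eq:XM} has order $m^{-1/4}$. Both $\Phi$ and the remainder in Corollary~\ref{cor:K} have order $m^{-3/8}$. But $\Gamma_m(p)=O(1)$ and $u_m(p)=O(e^{-\sqrt k})$, so Theorem~\ref{thm:main} gives $m^{-1/2}$. This is the rate of an independent test set of size $m$.
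\end{example}

\begin{example}[Lipschitz losses]
Let $\Z=[0,1]^d$, and suppose the learned loss is always $c$-Lipschitz in the supremum norm. Lasso and norm-bounded neural networks are of this kind \cite{XM}. A partition into $K=\lceil1+c\sqrt m\rceil^d$ equal cubes gives uniform robustness with $\epsilon=m^{-1/2}$. Since $\hat\Gamma\le\sqrt m$, Theorem~\ref{thm:uniform} gives an error of order $(d\ln(2+cm)/m)^{1/4}$. For fixed $c$ and $d$, optimizing the size of the cubes in \eqref{eq:XM} gives $m^{-1/(d+2)}$.
\end{example}

\section{Necessity of the Remainder}\label{sec:lower}

We now turn to lower bounds, and again normalize $M=1$. An \emph{estimate} is any function $F_n$ of $\s(n)$. It may be chosen with full knowledge of the algorithm and of the vector $p$ below. We say that $\mu$ is \emph{near} $p$ if $p_k/4\le\mu(C_k)\le4p_k$ for every $k$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every probability vector $p_1\ge\dots\ge p_K$, every $m\ge2$ and every $\epsilon\in[0,1]$, there is a $(K,\epsilon)$-robust algorithm on a finite sample space such that, for all estimates $(F_n)_{n\in W}$, some $\mu$ near $p$ satisfies
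\[
\frac1{2m}\sum_{n\in W}\Pr\left\{|\hat l_n-F_n|\ge c\Big(\epsilon+u_m(p)+\sqrt{\frac{\Gamma_m(p)}{m}}\Big)-\frac1{\sqrt m}\right\}\ge c .
\]
\end{theorem}

By Corollary~\ref{cor:instance}, the error of Definition~\ref{def:est} at $p$ is therefore, up to a constant factor and an additive $O(m^{-1/2})$, no larger than the error that every estimate must incur near $p$. The order in Corollary~\ref{cor:K} is also optimal whenever $K$ lies between an absolute constant and $m$. To see this, take $p$ uniform for the term $K^{1/4}/\sqrt m$, and take $K-1$ cells of probability $1/m$ for the term $K/m$.

The next theorem shows that the exceptional sample sizes cannot be removed.

\begin{theorem}\label{thm:fixed}
There is an absolute constant $c>0$ with the following property. For every probability vector $p_1\ge\dots\ge p_K$, every $n\ge1$ and every $\epsilon\in[0,1]$, there is a $(K,\epsilon)$-robust algorithm on a finite sample space such that, for every estimate $F_n$, some $\mu$ near $p$ satisfies
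\[\Pr\left\{|\hat l_n-F_n|\ge c\big(\epsilon+u_n(p)+\Lambda_n(p)\big)-\frac1{\sqrt n}\right\}\ge c .\]
\end{theorem}

Both proofs are in the Appendix. They arrange that the training sample leaves two plausible explanations with different risks. Elder \cite{Eld} and Gastpar et al.\ \cite{GNSW} use codes and nearly orthogonal functions to create this situation at one sample size. For Theorem~\ref{thm:lower} it must persist over all of $W$, although new samples keep resolving the ambiguity. We superpose many weak random codes of random sizes and show that, at each $n$, with constant probability one of them is only partly decoded.

\section{Discussion}

Up to constants and the parametric term, the optimal two-sided bound for robust algorithms is $\epsilon+u_n(p)+\Lambda_n(p)$ at a prescribed sample size. At a typical sample size in $W$ it is $\epsilon+u_m(p)+\sqrt{\Gamma_m(p)/m}$, and a linear recursion with no tuning parameters attains it. We close with some questions that remain open.
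\begin{itemize}
\item \emph{Confidence parameters:} The lower bounds concern constant $\delta$ and $\eta$. We have not determined the optimal dependence on either.
\item \emph{Empty cells:} Theorem~\ref{thm:lower} uses the freedom that Definition~\ref{def:robust} leaves on empty cells. We do not claim that Theorem~\ref{thm:uniform} is optimal at every distribution.
\item \emph{Computation:} Definition~\ref{def:est} runs the learning algorithm on every prefix of length between $2m$ and $n$. It would be useful to know how few runs suffice.
\item \emph{Dependent samples:} Our proof needs each new sample to have law $\mu$ given the past. For the Markovian samples considered in \cite{XM}, delayed updates are a natural candidate.
\end{itemize}

\appendix
\section{Proofs}

\subsection{A lemma on random lists}\label{app:lists}

Let $J\ge10$, $N=\lceil e^J\rceil$ and $H=\sum_{t\le N}1/t$, so that $J\le H\le2J$. Let $\theta_1,\dots,\theta_J$ be independent and uniform on a finite set, and let $S$ be an observation taking finitely many values.

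We build $J$ lists using fresh randomness. Put $\theta_{j,1}=\theta_j$, and draw independent uniform \emph{decoys} $\theta_{j,2},\dots,\theta_{j,N}$. Place these $N$ entries in positions $1,\dots,N$ in uniformly random order, and let $\iota_j$ be the position of the true entry $\theta_{j,1}$. At \emph{size} $t$, list $j$ displays the entries $\theta_{j,1},\dots,\theta_{j,t}$ in their positions, without their second indices.

The sizes are random. Draw $\rho$ uniformly from $[0,1/2]$. Given $\rho$, choose the sizes $t_j$ independently as follows. With probability $\rho$ take $t_j=1$, and with probability $1/2-\rho$ take $t_j=N$. With the remaining probability $1/2$, call $j$ \emph{free} and draw $t_j$ from the law $\Pr(t)=1/(tH)$ on $\{1,\dots,N\}$.

Let $\pi_j\in\mathbb R^N$ be the posterior law of $\iota_j$ given $S$ and all displayed lists, and let $X_j$ be its largest coordinate. Call $j$ \emph{critical} if $X_j\in[1/4,1/2]$, and \emph{almost critical} if $X_j\in[1/8,5/8]$.

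\begin{lemma}\label{lem:lists}
Suppose that the mutual information $I(\theta_j;S,(\theta_i)_{i\ne j})$ is at most $J/20$ for every $j$. Then some list is critical with probability at least $c_0$, where $c_0>0$ is an absolute constant.
\end{lemma}
\begin{proof}
Fix all sizes except $t_k$, and let $t_k=t$ decrease from $N$ to $1$. We mark the dependence on $t$ by a superscript. Each step removes a uniformly chosen displayed decoy. Given the list at size $t$, the entries already removed carry no further information. Hence, for every $j$, the vectors $\pi_j^N,\dots,\pi_j^1$ form a martingale in the filtration generated by $S$, the other lists, and the successive displays of list $k$. Stopping times refer to this filtration, and $\|\cdot\|$ is the standard Euclidean norm.

By Bayes' rule, the $\pi_k^t$-mass of a displayed entry with value $g$ is proportional to $\Pr(\theta_k=g\mid S,\text{other lists})$. So removing entries from list $k$ simply renormalizes $\pi_k$ on the entries that remain. Let $E_j$ be the event that $j$ is free and critical. We apply the second moment method to these events.

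\medskip\noindent\textbf{Step 1: $\Pr(E_k)\ge1/(128J)$.}
At size $N$, the position $\iota_k$ is independent of list $k$. By data processing, its mutual information with $S$ and all the lists is at most $J/20$. The mean of $X_k^N$ is the success probability of the best guess of $\iota_k$, so Fano's inequality gives
\[\E X_k^N\le\frac{J/20+\ln2}{\ln N}\le\frac18 .\]
Thus $X_k^N<1/4$ with probability at least $1/2$.

On that event, let $\tau$ be the largest $t$ with $X_k^t\ge1/4$. It exists because $X_k^1=1$. All masses at size $\tau+1$ are below $1/4$, so $X_k^\tau<1/3$. Consider the $\lceil\tau/8\rceil$ sizes $t$ with $0\le\tau-t\le(\tau-1)/8$. Given the history up to $\tau$, each entry is removed by size $t$ with probability at most $1/8$. By Markov's inequality, with probability at least $1/2$ the removed entries have total $\pi_k^\tau$-mass below $1/4$. In that case the heaviest entry survives, and $X_k^t\in[1/4,4/9]$. Since $1/t\ge1/\tau$, we conclude that
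\[\sum_t\frac1t\Pr(k\text{ is critical at size }t)\ge\frac12\cdot\frac12\cdot\frac18 .\]
Dividing by $2H\le4J$ and averaging over the other sizes proves the claim.

\medskip\noindent\textbf{Step 2: a list is almost critical only briefly.}
Suppose $k$ is almost critical at size $t$, so that $t\ge2$. The next step removes its heaviest entry with conditional probability $(1-X_k^t)/(t-1)\ge3/(8t)$, and this moves $\pi_k$ by at least $1/8$. The squared increments of a martingale of probability vectors have conditional expected sum at most $1$. Hence, for every stopping time $\tau$,
\begin{equation}\label{eq:occupation}
\E\Big[\sum_{t\le\tau}\frac1t\one(k\text{ is almost critical at size }t)\ \Big|\ \text{history up to }\tau\Big]\le C_0:=\frac{512}3 .
\end{equation}
In particular, whatever the other sizes are, a list is free and almost critical with probability at most $C_0/J$.

\medskip\noindent\textbf{Step 3: the lists interact weakly on average.}
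This step is a pinning argument in the style of \cite{Mon,RT}. Write $\E_\rho$ for expectation given $\rho$, and define
\[D_{jk}(\rho)=\E_\rho\big\|\pi_j^{\,t_k=1}-\pi_j^{\,t_k=N}\big\|^2=\E_\rho\big\|\pi_j^{\,t_k=1}\big\|^2-\E_\rho\big\|\pi_j^{\,t_k=N}\big\|^2 .\]
The equality follows from the martingale property. Differentiating the product law of the sizes gives
\[\frac{d}{d\rho}\sum_j\E_\rho\|\pi_j\|^2=\sum_{j,k}D_{jk}(\rho).\]
The sum being differentiated lies in $[0,J]$. Averaging over $\rho\in[0,1/2]$ therefore yields $\sum_{j,k}\E D_{jk}(\rho)\le2J$.

\medskip\noindent\textbf{Step 4: the second moment.}
Let $j\ne k$, and fix all sizes except $t_k$. Let $\tau$ be the largest value of $t_k$ at which $j$ is critical, with $\tau=0$ if there is none. By \eqref{eq:occupation},
\[\sum_t\frac1t\Pr(j\text{ and }k\text{ are critical at }t_k=t)\le C_0\Pr(\tau\ge1).\]
If $\tau\ge1$, then either $j$ is almost critical at $t_k=1$, or $\|\pi_j^1-\pi_j^\tau\|\ge1/8$. By orthogonality of martingale increments, the latter event has probability at most $64\,\E\|\pi_j^1-\pi_j^N\|^2$. Now multiply by the indicator that $j$ is free, average over the other sizes and $\rho$, and apply Step 2 to list $j$. This gives
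\[\Pr(E_j\cap E_k)\le\frac{C_0}{J}\Big(\frac{C_0}{J}+64\,\E D_{jk}(\rho)\Big).\]
The count $Q=\sum_j\one(E_j)$ thus satisfies $\E Q\ge1/128$ and $\E Q^2\le C_0+C_0^2+128C_0$. The lemma follows from $\Pr(Q\ge1)\ge(\E Q)^2/\E Q^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We give two constructions. With constant probability, the first forces an error of at least $c_1\sqrt{\Gamma_m(p)/m}-C_1/\sqrt m$, and the second an error of at least $c_1(\epsilon+u_m(p))-C_1/\sqrt m$. Here $c_1>0$ and $C_1\ge1$ are absolute constants. The theorem follows by using the construction with the larger threshold and dividing that threshold by $C_1$; if it is negative there is nothing to prove. In both constructions $\mu$ is random, and a lower bound on average over $\mu$ implies one for some $\mu$.

\medskip\noindent\textbf{First construction.}
Let $\Z=\{1,\dots,K\}$ with singleton cells, so that every algorithm is $(K,0)$-robust. Let $\kappa\in(0,1)$ be a small absolute constant, chosen below. Block $i$ consists of the cells $2^i<k\le2^{i+1}$. Its parameters are
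\[d=2^{i-1},\qquad w=p_{2^{i+1}},\qquad J=\lfloor\kappa\sqrt d\rfloor,\qquad\beta^2=\frac{J}{320\,m\,d\,w}.\]
We use only the blocks with $2^{i+1}\le K$, $w\ge1/m$ and $J\ge10$. For these, $J\beta^2\le1/320$.

Label the cells of a block by pairs $(x,y)\in\{1,\dots,d\}\times\{\pm1\}$. Draw independent uniform vectors $\theta_1,\dots,\theta_J\in\{\pm1\}^d$, put $h(x)=\beta\sum_j\theta_j(x)$, and add $\frac w2\,y\sin h(x)$ to the probability of cell $(x,y)$. Doing this independently in each block produces a distribution $\mu$ near $p$. In each block, also draw lists as in Section~\ref{app:lists}. The same lists are used for every $n\in W$.

Changing one $\theta_j$ changes each cell probability in its block by at most $w\beta$, and these probabilities are at least $w/2$. The $\chi^2$ divergence, and hence the Kullback--Leibler divergence, between the two resulting distributions is at most $4dw\beta^2$. Given all the other vectors, the information in $\s(n)$ about $\theta_j$ is therefore at most $16mdw\beta^2=J/20$. So Lemma~\ref{lem:lists} applies with $S=\s(n)$ for every $n\in W$. The likelihood is a product over blocks, so the blocks are independent under the posterior.

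For $g\in\{\pm1\}^d$, let $\phi(g)=\frac1d\sum_xg(x)\sin h(x)$. Call the block \emph{separated} if $\phi\ge0.8\beta$ at every true entry and $\phi\le0.3\beta$ at every displayed decoy. We have
\[\E\phi(\theta_j)=\sin\beta\cos^{J-1}\beta\ge0.9\beta,\qquad\operatorname{Var}\phi(\theta_j)\le J\beta^2/d .\]
By Chebyshev's inequality, the condition on the true entries fails with probability at most $100J^2/d\le100\kappa^2$. Next, $\frac1d\sum_x\sin^2h(x)\le J\beta^2/\kappa$ with probability at least $1-\kappa$. On that event, Hoeffding's inequality shows that a given decoy has $\phi>0.3\beta$ with probability at most $\exp(-0.045\kappa d/J)\le\exp(-0.045J/\kappa)$. There are at most $Je^J$ decoys. We can thus fix $\kappa$ so that each block is separated with probability at least $1-c_0/20$.

Given the displayed lists, the algorithm acts as follows. In each block that has a critical list, it takes the value $g$ of the heaviest entry of the first such list, and assigns loss $(1+yg(x))/2$ to cell $(x,y)$. All other cells get loss $0$. The contribution of such a block to the risk is $\frac{dw}2\phi(g)$ plus a term determined by the sample and the lists.

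Fix $n$. Given the sample and the lists, draw two independent copies of all the true positions from their posterior. Each copy, together with the sample and the lists, has the original joint law. Let $V_i$ be the difference between the contributions of block $i$ to the risk under the two copies. If block $i$ has a critical list, then with conditional probability at least $3/8$ the selected entry is true in exactly one copy. If moreover the block is separated in both copies, then $|V_i|\ge\sigma_i:=dw\beta/4$. Hence
\[\Pr(|V_i|\ge\sigma_i)\ge\frac{3c_0}8-\frac{c_0}{10}\ge\frac{c_0}4 .\]
Put $\sigma^2=\sum_i\sigma_i^2$. The variable $\sum_i\sigma_i^2\one(|V_i|\ge\sigma_i)$ is at most $\sigma^2$ and has mean at least $c_0\sigma^2/4$. So $\sum_iV_i^2\ge c_0\sigma^2/8$ with probability at least $c_0/8$.

Given the sample and the lists, the $V_i$ are independent and symmetric. Condition also on their absolute values. The Paley--Zygmund inequality for sums of random signs then gives $(\sum_iV_i)^2\ge\frac12\sum_iV_i^2$ with probability at least $1/12$. Thus the two risks differ by at least $\sqrt{c_0}\,\sigma/4$ with probability at least $c_0/96$. Any function of the sample and the lists then misses one of the two risks by half that distance. So it has error at least $\sqrt{c_0}\,\sigma/8$ with probability at least $c_0/192$.

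This holds for every $n\in W$, even for estimates chosen optimally for each value of the lists. Hence there is a value of the lists for which the same bound holds, on average over $n\in W$, for all estimates. Fixing this value fixes the algorithm.

Finally, $\sigma_i^2=dwJ/(5120m)$ is at least an absolute constant times $2^{3(i+1)/2}p_{2^{i+1}}/m$. By monotonicity of $p$,
\[\Gamma_m(p)\le\sqrt2\sum_{t\ge0:\ p_{2^t}\ge1/m}2^{3t/2}p_{2^t}.\]
Every term on the right corresponds to a block in use, except for a bounded number of initial terms whose sum is $O(1)$. Hence $\Gamma_m(p)=O(m\sigma^2+1)$, which gives the first threshold.

\medskip\noindent\textbf{Second construction.}
We first adjust $p$. Cells of probability above $1/4$ contribute at most $(3/4)^m$ to $u_m(p)$. The other cells can be split greedily into two groups, each of mass at most $5/8$. Take the group that contributes more to $u_m(p)$, and divide its probabilities by $4$. Multiply all remaining probabilities by the common factor, at most $8/3$, that restores total mass one. Since $(1-x/4)^4\ge1-x$, the resulting vector $p'$ satisfies
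\[u_n(p')\ge\tfrac18\big(u_m(p)-(3/4)^m\big)\qquad(n\in W).\]

We now use Shamir's secret sharing \cite{Sha}. Let $\mathbb F$ be a finite field with $|\mathbb F|-1\ge2n^2$ for all $n\in W$. Independently for each $n\in W$, draw a fair bit $b_n$ and a uniform polynomial $f_n$ of degree at most $n$ with $f_n(0)=b_n$. The sample space is $\{1,\dots,K\}\times(\mathbb F\setminus\{0\})\times\mathbb F^W$, and the first coordinate is the cell. A sample is $(k,x,(f_n(x))_{n\in W})$, where $k\sim p'$ and $x$ is uniform and independent of $k$. The values of $f_n$ at $n$ or fewer nonzero points are independent of $b_n$, so $\s(n)$ is independent of $b_n$.

On $n$ samples, the algorithm outputs the following loss. If the $x$-coordinates of the training points and the test point are not all distinct, the loss is $0$. Otherwise, interpolate the $n+1$ values of $f_n$ that these points carry, and evaluate the result at zero. If this gives $1$, the loss is $\epsilon$ in an occupied cell and $1$ in an empty cell. If not, the loss is $0$. This algorithm is $(K,\epsilon)$-robust.

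Let $U_n$ be the mass of the empty cells. When the training points have distinct $x$-coordinates, the risk equals $b_n\omega_n$, where
\[\omega_n=\Big(1-\frac n{|\mathbb F|-1}\Big)\big(\epsilon+(1-\epsilon)U_n\big)\ge\frac{\epsilon+U_n}4\]
is determined by $\s(n)$. The coordinates are distinct with probability at least $3/4$. The events that different cells are empty are negatively correlated, so $\operatorname{Var}U_n\le\sum_k(p'_k)^2e^{-np'_k}\le1/n$. Hence $U_n\ge u_n(p')-2/\sqrt n$ with probability at least $3/4$. Given $\s(n)$, any estimate is at distance at least $\omega_n/2$ from $b_n\omega_n$ with probability at least $1/2$. Therefore
\begin{equation}\label{eq:missing}
\Pr\Big\{|\hat l_n-F_n|\ge\tfrac18\big(\epsilon+u_n(p')-2/\sqrt n\big)\Big\}\ge\tfrac14 ,
\end{equation}
which gives the second threshold.\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

The second construction above, applied to the single size $n$ with $p'=p$, gives \eqref{eq:missing}. As before, it remains to force an error of at least $c_1\Lambda_n(p)-C_1/\sqrt n$ with constant probability.

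For each $x\ge1$ with $2x\le K$ and $p_{2x}\ge1/n$, label the cells $2x-1$ and $2x$ as $(x,+1)$ and $(x,-1)$. Put $\beta_x=\frac18\sqrt{p_{2x}/n}\le p_{2x}/8$ and $B=\sum_x\beta_x$. By monotonicity of $p$, we have $B\ge(\Lambda_n(p)-n^{-1/2})/16$. Draw independent fair signs $\theta(x)$, and obtain $p^\theta$ by adding $y\theta(x)\beta_x$ to the probability of cell $(x,y)$. Let $\Omega=\{1,\dots,K\}\times\{1,\dots,7n^2\}$. A \emph{draw} is an element of $\Omega$ whose first coordinate has law $p^\theta$ and whose second is uniform and independent of the first.

Flipping one sign changes the law of $n$ draws by at most $16n\beta_x^2/p_{2x}=1/4$ in Kullback--Leibler divergence. By Pinsker's inequality, the change in total variation is at most $1/2$. So the posterior mean of $\theta(x)$ given the draws has expected absolute value, and hence expected square, at most $1/2$. Two independent posterior copies $\theta,\theta'$ therefore differ at $x$ with probability at least $1/4$. The variable $\sum_x\beta_x\one(\theta(x)\ne\theta'(x))$ lies in $[0,B]$ and has mean at least $B/4$, so it is at least $B/8$ with probability at least $1/7$. The draws contain a repetition with probability at most $1/14$. Hence
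\begin{equation}\label{eq:replica}
\Pr\Big\{\text{the draws are distinct and }\sum_x\beta_x\one(\theta(x)\ne\theta'(x))\ge B/8\Big\}\ge\frac1{14}.
\end{equation}

We next attach a tag to each element of $\Omega$, using secret sharing for general access structures \cite{ISN}. For every $n$-element set $I\subset\Omega$, draw $\theta^I$ from the posterior law of $\theta$ given that the draws form $I$, choosing it arbitrarily if $I$ has probability zero. These vectors are independent of $\theta$ and of each other. Let $w_I$ be the pair $(\theta,\theta^I)$ in uniformly random order, viewed as one vector of signs. Split $w_I$ into $n$ shares, one for each element of $I$, chosen uniformly subject to having coordinatewise product $w_I$. The tag of $\omega\in\Omega$ is the collection of all its shares.

The sample space consists of all pairs of an element of $\Omega$ and a possible tag, and the cell is the first coordinate of that element. The distribution $\mu$ is the law of a draw together with its tag. It is near $p$.

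If the draws are distinct and form the set $I$, the algorithm recovers $w_I$ and lets $g$ be its first half. It assigns loss $(1+yg(x))/2$ to cell $(x,y)$, and loss $0$ to unlabeled cells. If the draws are not distinct, it outputs the zero loss. The loss is constant on cells, so the algorithm is $(K,0)$-robust.

Suppose the draws form $I$. For every $I'\ne I$, at least one share of $w_{I'}$ is unobserved, so its observed shares are uniform and carry no information. The shares for $I$ reveal only $w_I$. Given the draws, $\theta$ and $\theta^I$ are independent posterior copies. Therefore, given the whole training sample, $\theta$ is equally likely to be either half of $w_I$. The two corresponding risks differ by $2\sum_x\beta_x\one(\theta(x)\ne\theta^I(x))$. By \eqref{eq:replica}, every estimate has error at least $B/8$ with probability at least $1/28$. This holds on average over $\mu$, and hence for some $\mu$.\qed

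\end{document}
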